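# How Large a Batch Does Normalization Need? A Near-Optimal Bound for Bounded Nested Statistics and a Refinement via Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch Normalization (BN) estimates the statistics of all layers from one batch. Each layer depends on the estimates made before it, so a network can overfit even a random batch. Full Normalization (FN) avoids this by using the whole dataset. We ask how many i.i.d. examples can stand in for the dataset.

We show that $k$ nested statistics with values in $[-1,1]$ can be estimated to accuracy $\alpha$, in one pass, from $\tilde O(\sqrt k/\alpha+1/\alpha^2)$ examples. No smoothness and no bound on the depth are required. Up to logarithms, this matches the known lower bound for one-pass methods. It improves on $\tilde O(\sqrt k/\alpha^2)$, the best bound we know of for the equivalent problem of answering adaptive statistical queries. The method keeps one weight per example and learns to cancel its own overfitting.

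As a consequence, suppose a network has $U$ normalized units whose inputs are bounded and lie within $M$ standard deviations of their means. Then $\tilde O(M^2\sqrt U/\alpha+M^4/\alpha^2)$ examples produce, with high probability, an exact FN network at nearby parameters. We also determine, up to constants and ignoring computation, the worst-case number of examples needed to reproduce exactly the law of bounded full-data statistics under Gaussian noise.

## 1 Introduction

Batch Normalization (Ioffe and Szegedy, 2015) standardizes each unit of a network with the mean and variance of the current batch. Lian and Liu (2019) pointed out that the resulting objective depends on the size and construction of the batches. They proposed Full Normalization, which uses the statistics of the whole dataset, as the objective to aim for. The obstacle is that FN has an expectation inside every layer. Their gradient oracle draws a separate sample for each layer. Their implementation shares the samples among the layers, and they note that this causes a bias.

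Let $k$ be the number of statistics, $b$ the batch size and $\alpha$ the desired accuracy. The known ways of handling this bias are all costly.

**A shared batch is overfitted even when it is random.** Let the input $\xi$ be uniform on $\{\pm1\}^d$. The centered input reveals the batch means $a_i$ of the coordinates, so a later layer can compute $\operatorname{sign}(\sum_i\operatorname{sign}(a_i)\xi_i)$. This function has mean zero on the dataset, but its mean on the batch is of order $\min\{1,\sqrt{d/b}\}$ (see Dwork et al., 2015a). Plain batch means can therefore require $b$ of order $k/\alpha^2$.

**A fresh batch for every layer has a cost linear in the depth.** With $L$ layers this takes $\tilde O(L/\alpha^2)$ examples, and $L$ can be as large as $k$.

**Preventing overfitting cannot cost less than $\sqrt k/\alpha^2$.** Adding noise to the batch means reduces the batch size to $\tilde O(\sqrt k/\alpha^2)$ (Bassily et al., 2016). This is optimal among methods whose outputs cannot be used to find an overfitted statistic (Nissim et al., 2018). For unrestricted methods, the known lower bound is only of order $\sqrt k/\alpha+1/\alpha^2$ (Steinke and Ullman, 2015).

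These facts leave three questions.

1. How large must a shared batch be?
2. In what sense does the resulting network agree with FN?
3. Can the dependence on the batch be removed completely?

Our answers are the following.

1. For statistics in $[-1,1]$ and i.i.d. examples, the optimal batch size of a one-pass method is $\sqrt k/\alpha+1/\alpha^2$, up to logarithms (Theorem 3 and Corollary 4). In particular, $1/\alpha^2$ nested statistics cost about as much as a single one.
2. Under a bound on the range of the units, the resulting network is, with high probability, exactly an FN network whose scales and shifts have moved slightly (Corollary 5).
3. If the statistics are bounded and perturbed by Gaussian noise, a batch of random size can reproduce the full-data law exactly. The worst-case expected size is determined by the diameter and Gaussian width of the range of the statistics (Theorem 6).

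The first answer is our main result. It comes from an algorithm that we call Reweighted Batch Estimation (RBE). RBE lets part of the batch be overfitted and learns weights that undo the effect, which is why the $\sqrt k/\alpha^2$ barrier does not apply to it.

## 2 Related work

We begin with *normalization statistics*. Running averages replace batch statistics in Batch Renormalization (Ioffe, 2017), in the FN layer of Lian and Liu (2019) and in Online Normalization (Chiley et al., 2019). Wu and Johnson (2021) and Huang et al. (2022) observed that errors in the statistics accumulate across layers. Normalized networks can amplify perturbations exponentially in the depth (Yang et al., 2019; Soleymani et al., 2026), so we avoid Lipschitz constants altogether.

The second line is *compositional optimization*, which minimizes nested expectations by tracking the inner ones (Wang et al., 2017; Balasubramanian et al., 2022; Jiang et al., 2026). These analyses assume smooth levels and draw new samples as they proceed.

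The closest work is on *adaptive data analysis*, introduced by Dwork et al. (2015a) and Hardt and Ullman (2014). The bound $\tilde O(\sqrt k/\alpha^2)$ of Bassily et al. (2016) was obtained again by Jung et al. (2020) and Blanc (2023). Lyu and Talwar (2025) proved tight lower bounds on finite domains for methods that are accurate on the sample as well as on the distribution. RBE is not required to be accurate on its sample.

RBE uses several known ideas:

- Updating only after a detected error comes from Hardt and Rothblum (2010), and checking against a holdout from Dwork et al. (2015b).
- Lemma 7 is a moment version of the target-charging argument of Cohen and Lyu (2023). Our accounting follows Bun and Steinke (2016) and Feldman and Zrnic (2021).
- The passage from stability to accuracy follows Bassily et al. (2016) and Jung et al. (2020).
- The weights follow online gradient descent (Zinkevich, 2003). Building a bounded density from distinguishing tests is familiar from the dense model theorem (Reingold et al., 2008).

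To our knowledge, the new ingredients are the reweighting of an overfitted sample and the chain of mutually correcting sub-batches.

The last line is *exact simulation*. Bernoulli factories turn coins of unknown bias into other coins (Keane and O'Brien, 1994; Nacu and Peres, 2005). Lou et al. (2024) convert certain location families approximately into Gaussian ones. Chen et al. (2026) sample from Gaussian tilts to high accuracy with stochastic queries. Our exact sampler combines the Poisson estimator (Beskos et al., 2006) with the matching recursion of Heilmann and Lieb (1972).

## 3 Review of the BN and FN layers

Let $P$ be the distribution of an example $\xi$, for instance the uniform distribution on a dataset. For a function $f$ and a batch $B$, write

$$Pf=\mathbb E_{\xi\sim P}f(\xi),\qquad Bf=\frac1{|B|}\sum_{\xi\in B}f(\xi).$$

Number the normalized units $u=1,\dots,U$ in the order of evaluation. The input $z_u$ of unit $u$ may be any measurable function of $\xi$ and of the earlier outputs $y_1,\dots,y_{u-1}$. This allows arbitrary weights, activations and skip connections. The output is

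$$y_u=\gamma_u\frac{z_u-\hat\mu_u}{\hat\sigma_u}+\beta_u,\tag{1}$$

where $\gamma_u$ and $\beta_u$ are the scale and the shift.

Once the earlier statistics are fixed, $z_u$ is a function of $\xi$ alone. Given a stabilizer $\epsilon>0$, its true statistics are

$$\mu_u=Pz_u,\qquad \sigma_u^2=P(z_u-\mu_u)^2+\epsilon .$$

FN uses $(\hat\mu_u,\hat\sigma_u)=(\mu_u,\sigma_u)$. BN uses the same formulas with $B$ in place of $P$.

## 4 The estimation problem behind normalization

**Accuracy of a normalized network.** We call unit $u$ *$\alpha$-normalized* if

$$|\hat\mu_u-\mu_u|\le\alpha\hat\sigma_u,\qquad|\hat\sigma_u-\sigma_u|\le\alpha\hat\sigma_u .$$

Here $\mu_u$ and $\sigma_u$ refer to the network that is actually run, with its estimated earlier statistics.

**An accurate network is an FN network.** Lian and Liu (2019) observed that fixed statistics can be absorbed into the parameters. The same is true of their errors. Equation (1) can be rewritten as

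$$y_u=\gamma'_u\frac{z_u-\mu_u}{\sigma_u}+\beta'_u,\qquad \gamma'_u=\gamma_u\frac{\sigma_u}{\hat\sigma_u},\qquad \beta'_u=\beta_u+\gamma_u\frac{\mu_u-\hat\mu_u}{\hat\sigma_u}.$$

By induction on $u$, the network computes the same function as the FN network with parameters $(\gamma',\beta')$. If every unit is $\alpha$-normalized, then

$$|\gamma'_u-\gamma_u|\le\alpha|\gamma_u|,\qquad|\beta'_u-\beta_u|\le\alpha|\gamma_u|\qquad\text{for all }u.\tag{2}$$

These errors do not accumulate with depth. The two FN networks at $(\gamma,\beta)$ and $(\gamma',\beta')$ may still have different outputs if FN is sensitive to its parameters.

## 5 Estimating nested statistics via reweighting

### 5.1 Formulation

A *nested system* is a sequence of measurable functions

$$q_t(a_1,\dots,a_{t-1};\xi),\qquad t=1,\dots,k,$$

where $a_t$ stands for the estimate of the $t$-th statistic. The system may be designed with knowledge of $P$.

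A *one-pass method* holds a batch. At step $t$ it receives the function $q_t=q_t(a_1,\dots,a_{t-1};\cdot)$, and it must release $a_t$ before it sees $q_{t+1}$. It is *$\alpha$-accurate* if it releases all $k$ estimates and

$$|a_t-Pq_t|\le\alpha\qquad\text{for all }t.$$

This is the problem of answering adaptive statistical queries. Randomly chosen systems are covered by conditioning on their randomness.

Fix $\alpha,\delta\in(0,1/2]$ and a number $R\in[1,\sqrt k]$, whose role is given in Assumption 1. Let $J$ be the smallest positive integer with $64J2^{-J}\le\alpha$, and set

$$\rho_j=2^{-j},\qquad\theta=8\rho_J,\qquad W_0=\frac{4J}{\theta^2},\qquad\Lambda=\log\frac{50JW_0(k+W_0)}{\delta},\qquad\nu=\frac{\alpha}{6\sqrt\Lambda}.$$

It follows that

$$J\ge4,\qquad\frac{\alpha}{16J}\le\theta\le\frac\alpha{8J},\qquad W_0\ge\max\{4^{J-1},1/\alpha\},\qquad\Lambda\ge J.\tag{3}$$

The batch consists of sub-batches $B_1,\dots,B_J$. Each has $\lceil720\Lambda^2/\theta^2\rceil$ examples, and $B_1$ has $\lceil216R\Lambda/\alpha\rceil$ more. Below, $\operatorname{clip}$ is the projection onto $[1/2,3/2]$.

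> **Algorithm 1: Reweighted Batch Estimation (RBE)**
>
> Set $W\leftarrow0$, and set $\omega_j\equiv1$ for $j=1,\dots,J$. Throughout, $m_j$ denotes the current value of $B_j(\omega_jq_t)$.
>
> **For** $t=1,\dots,k$:
>
> 1. Evaluate $q_t$ on the batch and set $j\leftarrow1$.
> 2. **While** $j<J$:
>    - *Test.* Draw $s\in\{-1,0,1\}$ with probability proportional to
>      $$\exp\Big(\frac\Lambda\theta\big(s(m_j-m_{j+1})-2\theta|s|\big)\Big).$$
>    - If $s=0$, set $j\leftarrow j+1$.
>    - *Correction.* If $s\ne0$, do the following.
>      - Set $\omega_j\leftarrow\operatorname{clip}(\omega_j-s\theta q_t/2)$.
>      - If $j+1<J$, set $\omega_{j+1}\leftarrow\operatorname{clip}(\omega_{j+1}+s\theta q_t/8)$.
>      - Set $W\leftarrow W+4^j$. If $W>W_0$, **abort**. Otherwise set $j\leftarrow1$.
> 3. *Release* $a_t=m_1+\nu\zeta_t$, where $\zeta_t\sim N(0,1)$.

**Remark 1 (Why the chain works).** The idea is as follows. Only $B_1$ pays for the $k$ releases, and we allow it to be strongly overfitted. Given everything the algorithm has done, an example of $B_j$ has a density of roughly $1\pm\rho_j$ with respect to $P$. A weight function in the same range would remove its bias, and about $\rho_j^2/\alpha^2$ corrections suffice to learn one.

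The next sub-batch pays only for corrections, so $\tilde O(1/\alpha^2)$ examples make it twice as stable. After $J$ halvings, the last sub-batch needs no weights. Correcting both sides of a disagreement makes $P$ cancel from the analysis. The errors then add along the chain instead of doubling at each link.

**Remark 2 (Computation).** The function $\omega_j$ is needed only on $B_j$, so RBE stores one weight per example. It evaluates each statistic once on each example. With total batch size $b$, it performs $O(b(k+W_0))$ further operations.

### 5.2 Theoretical analysis

The proofs are in the supplementary materials.

**Assumption 1.**

1. The examples in the batch are i.i.d. from $P$.
2. $|q_t(a_1,\dots,a_{t-1};\xi)|\le1$ for all $t$, $a$ and $\xi$.
3. $\sum_{t=1}^kq_t(a_1,\dots,a_{t-1};\xi)^2\le R^2$ for all $a$ and $\xi$.

The third condition always holds with $R=\sqrt k$. A smaller $R$ is possible when each example activates few statistics.

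The *transcript* is the list of all test outcomes and releases. It determines the functions $q_t$, and also the functions $\omega_j$ on the whole example space. The first lemma bounds the overfitting of each sub-batch.

**Lemma 1 (Stability).** *Under Assumption 1, let $G$ be a function of an example, chosen measurably from the transcript, with $|G|\le F$ for a constant $F$. Then for every $i\le J$,*

$$\mathbb E\,B_i\big(G-\rho_i|G|\big)\le\mathbb E\,PG+2Fe^{-\Lambda}.$$

Call a run *regular* if it has the following three properties:

- Every test with $s\ne0$ has $s(m_j-m_{j+1})\ge\theta$.
- Every test with $s=0$ has $|m_j-m_{j+1}|\le3\theta$.
- Every release has $|\nu\zeta_t|\le\alpha/4$.

The second lemma shows that too many corrections would produce functions that contradict Lemma 1.

**Lemma 2 (Corrections).** *Under Assumption 1, the transcript determines functions $G_1,\dots,G_J$ such that, with $W$ at its final value,*

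$$\sum_iG_i\equiv0,\qquad\sup|G_i|\le W,\qquad\sum_i\sup|G_i|\le2W,$$

*and on every regular run*

$$\sum_{i=1}^JB_i\big(G_i-\rho_i|G_i|\big)\ge\frac{\theta W}2-\frac J\theta.$$

Together the lemmas give the main result.

**Theorem 3 (Batch size).** *Under Assumption 1, Algorithm 1 is $\alpha$-accurate with probability at least $1-\delta$. Its batch size is*

$$O\left(\frac R\alpha\log\frac k{\alpha\delta}+\frac1{\alpha^2}\log^3\frac1\alpha\,\log^2\frac k{\alpha\delta}\right).$$

The lower bound in the next statement is known. It follows from Steinke and Ullman (2015) by a standard padding argument.

**Corollary 4 (Optimality).** *Let $\alpha$ be smaller than an absolute constant, and let $1\le R\le\sqrt k$. Consider one-pass methods that are $\alpha$-accurate with probability at least $0.9$ on all example spaces, distributions and systems satisfying Assumption 1. Their smallest possible batch size is*

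$$\frac R\alpha+\frac1{\alpha^2},$$

*up to factors polylogarithmic in $k/\alpha$.*

This optimality concerns the general nested problem. A particular architecture, or a method that inspects later layers in advance, may need fewer examples. We now return to networks.

**Corollary 5 (Normalization).** *Let $\alpha,\delta\in(0,1/2]$, and let $H\ge\sqrt\epsilon$ and $M\ge1$ be known. Suppose that, whenever the units before $u$ are $\alpha$-normalized, we have*

$$|z_u|\le H,\qquad|z_u-\mu_u|\le M\sigma_u\qquad P\text{-almost surely}.$$

*Then one forward pass on*

$$\tilde O\left(\frac{M^2\sqrt U}\alpha+\frac{M^4}{\alpha^2}\right)$$

*i.i.d. examples makes every unit $\alpha$-normalized with probability at least $1-\delta$. On that event the network equals an FN network whose parameters satisfy (2). The hidden factors are polylogarithmic in $U$, $M$, $1/\alpha$, $1/\delta$ and $H/\sqrt\epsilon$.*

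The choice $M=2H/\sqrt\epsilon$ is always valid when $|z_u|\le H$. The same batch can also serve $T$ forward passes, with $U$ replaced by $TU$. For this, the range conditions must hold in every pass, and the weights of the network must depend on the batch only through the released estimates.

## 6 Removing the batch from the objective

The errors of RBE are small, but their law still depends on how the batch is used. We now ask for errors with a prescribed law. Given a nested system and $\tau>0$, let $\pi_P$ be the law of

$$a_t=Pq_t(a_1,\dots,a_{t-1};\cdot)+\tau\zeta_t,\qquad t=1,\dots,k,$$

where $\zeta\sim N(0,I_k)$. When the statistics are the first two moments of the units, this describes an FN network with Gaussian noise on those moments. Drawing $a\sim\pi_P$ and evaluating the loss on a fresh example gives an objective in which no batch appears.

An *exact sampler* knows the system and has access to $P$ only through i.i.d. examples. For every $P$, it stops almost surely and outputs a vector with law $\pi_P$. For a bounded set $K\subset\mathbb R^k$, write $D(K)$ for its diameter and $w(K)=\mathbb E\sup_{v\in K}\langle v,\zeta\rangle$ for its Gaussian width.

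**Theorem 6 (Exact sampling).** *There are absolute constants $c,C>0$ with the following property. Let $K\subset\mathbb R^k$ be a bounded Borel set, let $0<\tau\le D(K)$, and put*

$$b^*=\frac{D(K)^2}{\tau^2}+\frac{w(K)}\tau.$$

1. *Every nested system whose vector $(q_1,\dots,q_k)$ always lies in $K$ has an exact sampler that uses at most $Cb^*$ examples in expectation, for every $P$.*
2. *For the system $q_t(\xi)=\xi_t$ on the example space $K$, every exact sampler uses at least $cb^*$ examples in expectation for some $P$ supported on at most two points.*

Thus, for every range $K$, nested systems are no more expensive in the worst case than a single layer. For $K=[-1,1]^k$ and $\tau\le1$ the cost is $\Theta(k/\tau^2)$, far above the cost of accuracy in Theorem 3.

Theorem 6 counts examples only. Its sampler is not a one-pass method, and we do not claim that it is computationally efficient.

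## 7 Conclusion

A batch shared by all layers is a sample that must answer adaptive questions. For bounded statistics and one-pass methods, its optimal size is $\sqrt k/\alpha+1/\alpha^2$ up to logarithms, and one learned weight per example attains it. Under a range condition, the resulting network is an FN network at nearby parameters. Reproducing the noisy full-data statistics exactly is also possible, at a cost governed by a diameter and a Gaussian width.

Our results concern the forward statistics and give no convergence guarantee for training. We have not optimized the constants or logarithms, and we have not tested RBE experimentally.

## References

- K. Balasubramanian, S. Ghadimi, A. Nguyen. Stochastic multi-level composition optimization algorithms with level-independent convergence rates. *SIAM J. Optim.*, 2022.
- R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. *STOC*, 2016.
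- A. Beskos, O. Papaspiliopoulos, G. Roberts, P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *JRSS B*, 2006.
- G. Blanc. Subsampling suffices for adaptive data analysis. *STOC*, 2023.
- M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*, 2016.
- F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342, 2026.
- V. Chiley et al. Online normalization for training neural networks. *NeurIPS*, 2019.
- E. Cohen, X. Lyu. The target-charging technique for privacy analysis across interactive computations. *NeurIPS*, 2023.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015a.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015b.
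- V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. *NeurIPS*, 2021.
- M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.
- M. Hardt, J. Ullman. Preventing false discovery in interactive data analysis is hard. *FOCS*, 2014.
- O. Heilmann, E. Lieb. Theory of monomer-dimer systems. *Comm. Math. Phys.*, 1972.
- L. Huang et al. Delving into the estimation shift of batch normalization in a network. *CVPR*, 2022.
- S. Ioffe. Batch renormalization: towards reducing minibatch dependence in batch-normalized models. *NeurIPS*, 2017.
- S. Ioffe, C. Szegedy. Batch normalization: accelerating deep network training by reducing internal covariate shift. *ICML*, 2015.
- W. Jiang, R. Yan, S. Yang, Y. Wan, L. Zhang, Z. Li. Optimal momentum methods for stochastic multilevel compositional optimization. arXiv:2610.01572, 2026.
- C. Jung, K. Ligett, S. Neel, A. Roth, S. Sharifi-Malvajerdi, M. Shenfeld. A new analysis of differential privacy's generalization guarantees. *ITCS*, 2020.
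- M. Keane, G. O'Brien. A Bernoulli factory. *ACM TOMACS*, 1994.
- X. Lian, J. Liu. Revisit batch normalization: new understanding from an optimization view and a refinement via composition optimization. arXiv:1810.06177; *AISTATS*, 2019.
- M. Lou, G. Bresler, A. Pananjady. Computationally efficient reductions between some statistical models. Preprint, 2024.
- X. Lyu, K. Talwar. Fingerprinting codes meet geometry: improved lower bounds for private query release and adaptive data analysis. *STOC*, 2025.
- Ş. Nacu, Y. Peres. Fast simulation of new coins from old. *Ann. Appl. Probab.*, 2005.
- K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. The limits of post-selection generalization. *NeurIPS*, 2018.
- O. Reingold, L. Trevisan, M. Tulsiani, S. Vadhan. Dense subsets of pseudorandom sets. *FOCS*, 2008.
- A. Soleymani, R. Hosseinpourkhoshkbari, H. Daneshmand, P. Jaillet. On Lipschitz explosion in deep neural networks with normalization: consequences for optimization and adversarial robustness. arXiv:2611.08775, 2026.
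- T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. *COLT*, 2015.
- M. Wang, E. Fang, H. Liu. Stochastic compositional gradient descent: algorithms for minimizing compositions of expected-value functions. *Math. Program.*, 2017.
- Y. Wu, J. Johnson. Rethinking "batch" in BatchNorm. arXiv:2105.07576, 2021.
- G. Yang, J. Pennington, V. Rao, J. Sohl-Dickstein, S. Schoenholz. A mean field theory of batch normalization. *ICLR*, 2019.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

# Supplementary Materials

## A Proofs

We first record two bounds that hold on every run. A correction adds at most $4^{J-1}\le W_0$ to $W$. If $N_j$ is the number of corrections at the pair $(j,j+1)$, then

$$W=\sum_{j<J}4^jN_j\le2W_0,\qquad\text{so}\qquad N_j\le2W_0\rho_j^2.\tag{4}$$

Each sweep through the pairs ends in a correction or a release. Hence a run has at most $J(k+W_0)$ tests and releases in total.

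The following lemma lets us charge a test only when its outcome is nonzero.

**Lemma 7.** *Fix $h\in\mathbb R$ and let $p_v(s)\propto e^{vs-h|s|}$ on $\{-1,0,1\}$. If $\lambda\ge1$ and $\lambda|v-v'|\le x\le1/5$, then*

$$\mathbb E_{s\sim p_v}\left[\left(\frac{p_v(s)}{p_{v'}(s)}\right)^\lambda e^{-6x^2|s|}\right]\le1.$$

**Proof to Lemma 7.** All expectations are under $p_v$. Put $d=v-v'$. The ratio of the two normalizing constants gives

$$\frac{p_v(s)}{p_{v'}(s)}=e^{ds}\,\mathbb Ee^{-ds}.$$

We use $s^2=|s|$ and the inequality $e^y\le1+y+y^2$ for $y\le1$. Since $\lambda d^2\le x^2$,

$$(\mathbb Ee^{-ds})^\lambda\le\exp\big(-\lambda d\,\mathbb Es+x^2\,\mathbb E|s|\big).$$

In the same way,

$$\mathbb Ee^{\lambda ds-6x^2|s|}\le\exp\Big(\lambda d\,\mathbb Es+\big((x+6x^2)^2-6x^2\big)\mathbb E|s|\Big).$$

Since $(x+6x^2)^2\le4.84x^2$, the product of the two bounds is at most $1$. ∎

**Proof to Lemma 1.** Fix $i$. Fix two batches that differ in one example of $B_i$, which is $\xi$ in the first and $\xi'$ in the second. Let $\mathcal T$ and $\mathcal T'$ be the corresponding transcripts.

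The control flow depends only on the transcript, and every outcome has positive probability or density. So the likelihood ratio $\mathcal L$ of $\mathcal T$ with respect to $\mathcal T'$ is the product of the ratios of the individual steps. Given a common prefix of the transcript, the functions $q_t$ and $\omega_j$ are the same for both batches. Only $m_i$ differs, and it differs by at most

$$\Delta_t:=\frac{3(|q_t(\xi)|+|q_t(\xi')|)}{2|B_i|}\le\frac3{|B_i|}.$$

Set $\lambda=6\Lambda/\rho_i$. We bound $\mathbb E\mathcal L^\lambda$ under the first batch.

*Tests.* A test has the form in Lemma 7, with $v=\Lambda(m_j-m_{j+1})/\theta$ and $h=2\Lambda$. If it does not involve $B_i$, its ratio is $1$. Otherwise

$$\lambda|v-v'|\le\frac{18\Lambda^2}{\rho_i\theta|B_i|}\le x:=\frac\theta{40\rho_i}\le\frac15,$$

where the last step uses $\rho_i\ge\theta/8$. By (4), at most $10W_0\rho_i^2$ tests involving $B_i$ have a nonzero outcome. The charges $6x^2|s|$ of these tests therefore sum to at most

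$$60x^2W_0\rho_i^2=0.15J\le\Lambda.$$

*Releases.* These matter only for $i=1$, where $\lambda=12\Lambda$. The conditional $\lambda$-th moment of the ratio for one release is at most

$$\exp\left(\frac{\lambda(\lambda+1)\Delta_t^2}{2\nu^2}\right)\le\exp\left(\frac{\lambda^2\Delta_t^2}{\nu^2}\right).$$

We charge this release $\lambda^2\Delta_t^2/\nu^2$. By Assumption 1-3, $\sum_t\Delta_t^2\le9R^2/|B_1|^2$ on every run. These charges therefore sum to at most

$$\frac{216^2R^2\Lambda^3}{\alpha^2|B_1|^2}\le\Lambda.$$

Take the running product of the ratios, raise it to the power $\lambda$, and multiply by the exponential of minus the charges so far. The two computations above show that this is a supermartingale starting at $1$. The number of steps is bounded, so $\mathbb E\mathcal L^\lambda\le e^{2\Lambda}$. Markov's inequality gives

$$\Pr(\mathcal L>e^{\rho_i/2})\le e^{2\Lambda-\lambda\rho_i/2}=e^{-\Lambda}.$$

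Hence every measurable $f$ with $0\le f\le F$ satisfies

$$\mathbb Ef(\mathcal T)\le e^{\rho_i/2}\,\mathbb Ef(\mathcal T')+Fe^{-\Lambda}.\tag{5}$$

By symmetry, (5) also holds with $\mathcal T$ and $\mathcal T'$ exchanged.

Now let the batch be random, let $\xi$ be the example in a fixed position of $B_i$, and let $\xi'$ be an independent copy. Then $\mathcal T'$ has the same law as $\mathcal T$ and is independent of $\xi$. Let $G_+$ and $G_-$ be the positive and negative parts of $G$. Apply (5) and its reverse conditionally on all the examples, and then average. This gives

$$\mathbb EG_+(\xi)\le e^{\rho_i/2}\,\mathbb EPG_++Fe^{-\Lambda},\qquad\mathbb EPG_-\le e^{\rho_i/2}\,\mathbb EG_-(\xi)+Fe^{-\Lambda}.$$

Finally,

$$G-\rho_i|G|=(1-\rho_i)G_+-(1+\rho_i)G_-,$$

and $\rho_i\le1/2$ implies both $(1-\rho_i)e^{\rho_i/2}\le1$ and $e^{\rho_i/2}\le1+\rho_i$. Combining these facts and averaging over the positions in $B_i$ proves the lemma. ∎

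**Proof to Lemma 2.** Index the corrections by $r$. Let correction $r$ have pair $(j_r,j_r+1)$, sign $s_r$ and statistic $q^{(r)}$. Write $\omega_{i,r}$ and $m_{i,r}$ for the weights and weighted means just before it. Define

$$c_{j_r,r}=4^{j_r}s_r,\qquad c_{j_r+1,r}=-4^{j_r}s_r,$$

and $c_{i,r}=0$ for all other $i$. Set

$$G_i=\sum_rc_{i,r}\,q^{(r)},\qquad H_i=\sum_rc_{i,r}\,\omega_{i,r}\,q^{(r)}.$$

Since $\sum_ic_{i,r}=0$, we have $\sum_iG_i\equiv0$. The bounds on $\sup|G_i|$ follow from $|q^{(r)}|\le1$ and $\sum_r4^{j_r}=W$. On a regular run,

$$\sum_iB_iH_i=\sum_r4^{j_r}s_r\,(m_{j_r,r}-m_{j_r+1,r})\ge\theta W.\tag{6}$$

Fix $i<J$ and an example $\xi$, and suppress $\xi$ from the notation. Put $g_r=c_{i,r}q^{(r)}$ and $\eta=\theta\rho_i^2/2$. Both weight updates in Algorithm 1 take the form

$$\omega_{i,r+1}=\operatorname{clip}(\omega_{i,r}-\eta g_r).$$

For every $\omega^*\in[1/2,3/2]$, projection does not increase the distance to $\omega^*$, so

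$$(\omega_{i,r+1}-\omega^*)^2\le(\omega_{i,r}-\omega^*)^2-2\eta g_r(\omega_{i,r}-\omega^*)+\eta^2g_r^2.$$

Summing over $r$ yields

$$H_i\le\omega^*G_i+\frac{(1-\omega^*)^2}{2\eta}+\frac\eta2\sum_rc_{i,r}^2.$$

Choose $\omega^*=1-\rho_i\operatorname{sign}G_i(\xi)$. We obtain the pointwise bound

$$H_i\le G_i-\rho_i|G_i|+\frac1\theta+\frac\theta4\sum_r4^{-i}c_{i,r}^2\qquad(i<J).\tag{7}$$

The last sub-batch has $\omega_J\equiv1$, $|G_J|\le W$ and $\rho_J=\theta/8$. Therefore

$$H_J=G_J\le G_J-\rho_J|G_J|+\frac{\theta W}8.\tag{8}$$

For each $r$ we have $\sum_i4^{-i}c_{i,r}^2=\frac54\,4^{j_r}$. Average (7) and (8) over their sub-batches, add them, and use (6):

$$\theta W\le\sum_iB_i\big(G_i-\rho_i|G_i|\big)+\frac J\theta+\frac5{16}\theta W+\frac18\theta W.$$

Rearranging proves the lemma. ∎

**Proof to Theorem 3.** We bound the probabilities of an irregular run, an abort and an inaccurate release.

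*Irregular runs.* In a test, an outcome $s\ne0$ with $s(m_j-m_{j+1})<\theta$ has at most $e^{-\Lambda}$ times the probability of the outcome $0$. If $|m_j-m_{j+1}|>3\theta$, the outcome $0$ has at most $e^{-\Lambda}$ times the probability of the outcome $\operatorname{sign}(m_j-m_{j+1})$. At most two outcomes violate regularity, so a test violates it with probability at most $2e^{-\Lambda}$.

For a release, $\Pr(|\zeta_t|>1.5\sqrt\Lambda)\le2e^{-\Lambda}$. Hence the event $\mathcal I$ of an irregular run has probability at most

$$p:=2J(k+W_0)e^{-\Lambda}=\frac\delta{25W_0}.$$

*Aborts.* The event $\mathcal A$ of an abort is determined by the transcript. With the functions of Lemma 2, put

$$Y=\mathbf 1_{\mathcal A}\sum_iB_i\big(G_i-\rho_i|G_i|\big).$$

Apply Lemma 1 to each $\mathbf 1_{\mathcal A}G_i$ with $F=2W_0$. The terms involving $P$ cancel because $\sum_iG_i\equiv0$. Thus

$$\mathbb EY\le4JW_0e^{-\Lambda}\le2p.$$

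On $\mathcal A\setminus\mathcal I$ we have $W>4J/\theta^2$, so Lemma 2 gives $Y\ge J/\theta\ge1$. Outside $\mathcal A$ we have $Y=0$. On every run, $Y\ge-\frac32\cdot2W\ge-6W_0$. Consequently,

$$\Pr(\mathcal A\setminus\mathcal I)\le2p+6W_0p\le8W_0p.$$

*Inaccurate releases.* Let $\mathcal E$ be the event that some released estimate has $|a_t-Pq_t|>\alpha$. Since $P$ is fixed, this event is also determined by the transcript. On $\mathcal E$, take the first such $t$ and set $G=\operatorname{sign}(a_t-Pq_t)\,q_t$. Outside $\mathcal E$, set $G=0$. Lemma 1 shows that

$$Y'=B_J\big(G-\rho_J|G|\big)-PG$$

satisfies $\mathbb EY'\le2e^{-\Lambda}\le p$.

Just before a release, all $J-1$ pairs have passed their tests with the current weights. Also $m_J=B_Jq_t$. On a regular run, (3) therefore gives

$$|a_t-B_Jq_t|\le\frac\alpha4+3\theta J\le\frac{5\alpha}8.$$

It follows that $Y'\ge3\alpha/8-\rho_J\ge\alpha/4$ on $\mathcal E\setminus\mathcal I$. Outside $\mathcal E$ we have $Y'=0$, and $Y'\ge-3$ always. Hence

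$$\Pr(\mathcal E\setminus\mathcal I)\le\frac4\alpha(p+3p)\le16W_0p.$$

The three probabilities sum to at most $25W_0p=\delta$.

By (3), the batch size is $O(R\Lambda/\alpha+J^3\Lambda^2/\alpha^2)$. Since $J=O(\log(1/\alpha))$ and $\Lambda=O(\log(k/(\alpha\delta)))$, this is the stated bound. ∎

**Proof to Corollary 4.** The upper bound is Theorem 3.

For the lower bound we use the following consequence of the information-theoretic theorem of Steinke and Ullman (2015). There are an absolute constant $c_0\in(0,1)$ and an absolute integer $C_0$ such that the following holds for every $m\ge1$. On a sufficiently large finite example space, no one-pass method with $m$ examples is $c_0$-accurate with probability at least $3/4$ for all distributions and all systems of $C_0m^2$ statistics with values in $[-1,1]$.

Suppose that a method with batch size $b$ meets the conditions of the corollary, with $\alpha\le c_0$. Take any distribution $P$ and any system of $\lfloor R^2\rfloor$ statistics in $[-1,1]$. Pad the system with zero statistics to length $k$, so that it satisfies Assumption 1.

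Add an example $\bot$ on which all statistics vanish, and let $\kappa=\alpha/c_0$. Run the method on the mixture $(1-\kappa)\delta_\bot+\kappa P$, and divide its estimates by $\kappa$ before passing them to the system. By Markov's inequality, $m=\lceil10\kappa b\rceil$ examples from $P$ suffice to simulate its batch with probability at least $0.9$.

This gives a method with $m$ examples that is $c_0$-accurate with probability at least $0.8$. Therefore $\lfloor R^2\rfloor<C_0m^2$, which implies $R/\alpha=O(b+1/\alpha)$. Estimating the bias of a single coin already requires $b=\Omega(1/\alpha^2)$. The two bounds together give $b=\Omega(R/\alpha+1/\alpha^2)$. ∎

**Proof to Corollary 5.** Let $n=1+\lceil\log_2(H/\sqrt\epsilon)\rceil$ and $\alpha_0=\alpha/(54M^2)$. We run Algorithm 1 with accuracy $\alpha_0$, $k=2Un$ and $R=\sqrt k$.

The units are treated in order, and we drop the index $u$. Start with center $c=0$ and radius $r=H$, and repeat the following round $n$ times.

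Let $q$ be the projection of $(z-c)/r$ onto $[-1,1]$. Obtain estimates $a'$ and $a''$ for $q$ and $q^2$, and project them onto $[-1,1]$. Set

$$\hat\mu=c+ra',\qquad\hat\sigma^2=\epsilon+r^2\max\{a''-(a')^2,0\}.$$

The next round uses

$$c_{\rm new}=\hat\mu,\qquad r_{\rm new}=M\sqrt{\hat\sigma^2+3\alpha_0r^2}+\alpha_0r.$$

The unit keeps the values $(\hat\mu,\hat\sigma)$ from the last round.

These statistics always satisfy Assumption 1. By Theorem 3, all the estimates are $\alpha_0$-accurate with probability at least $1-\delta$. We work on that event and assume inductively that the earlier units are $\alpha$-normalized.

Suppose that $|z-c|\le r$ almost surely, as is true in the first round. Then the projection defining $q$ has no effect, and

$$|\hat\mu-\mu|\le\alpha_0r,\qquad|\hat\sigma^2-\sigma^2|\le3\alpha_0r^2.\tag{9}$$

Thus $r_{\rm new}\ge M\sigma+|\hat\mu-\mu|$, so $|z-c_{\rm new}|\le r_{\rm new}$ almost surely. Moreover,

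$$r_{\rm new}\le M\sigma+\big(M\sqrt{6\alpha_0}+\alpha_0\big)r\le M\sigma+r/2.$$

The last round therefore starts with $r\le2M\sigma+\sqrt\epsilon\le3M\sigma$. Now (9) gives $|\hat\mu-\mu|\le\alpha\sigma/18$ and $|\hat\sigma-\sigma|\le\alpha\sigma/2$. In particular $\hat\sigma\ge3\sigma/4$, and the unit is $\alpha$-normalized.

The batch size follows from Theorem 3. The statement about FN follows from Section 4. ∎

**Proof to Theorem 6.** Translate and rescale the statistics and the estimates together, so that $0\in K$ and $\tau=1$. Write $D=D(K)\ge1$. Then $\|v\|\le D$ for all $v\in K$.

Let $\varphi$ be the standard Gaussian density on $\mathbb R^k$, and write $q(a;\xi)$ for the vector of statistics. Multiplying the conditional densities of $a_1,\dots,a_k$ shows that

$$\pi_P(a)=\varphi\big(a-Pq(a;\cdot)\big).$$

Put $h(a)=\sup_{v\in K}|\langle v,a\rangle|$. This function is $D$-Lipschitz, and $\bar w:=\mathbb Eh(\zeta)\le2w(K)$.

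*Step 1: a signed estimate of the density.* Fix an integer $\lambda\ge1$ and examples $\xi_1,\xi_2,\dots$. Let $x_j=q(a;\xi_j)/\lambda$. For a finite index set $A$, define

$$Z_A(a)=\mathbb E_g\prod_{j\in A}\big(1+\langle x_j,a\rangle+\mathrm i\langle x_j,g\rangle\big),\qquad g\sim N(0,I_k).$$

This number is real, by the symmetry of $g$. Write $Z_n=Z_{\{1,\dots,n\}}$ and $p_n=e^{-\lambda}\lambda^n/n!$. We need four properties.

**(a) The Poisson mixture is unbiased.** Let $\mu=Pq(a;\cdot)$. Averaging over i.i.d. examples gives

$$\sum_np_n\,\mathbb EZ_n(a)=\mathbb E_ge^{\langle\mu,a\rangle+\mathrm i\langle\mu,g\rangle}=e^{\langle\mu,a\rangle-\|\mu\|^2/2}=\frac{\pi_P(a)}{\varphi(a)}.$$

Fubini's theorem applies, because the sum of absolute values is at most $e^{D(\|a\|+\|g\|)}$.

**(b) For any fixed examples, $\int\varphi Z_n=1$.** Regard $a$ as a standard Gaussian vector independent of $g$. No $x_j$ depends on $a_k$. The product is therefore a polynomial in $a_k+\mathrm ig_k$ whose coefficients do not involve $a_k$ or $g_k$.

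By rotation invariance, $\mathbb E(a_k+\mathrm ig_k)^m=0$ for $m\ge1$. So averaging over $(a_k,g_k)$ deletes the last coordinate from every inner product. The remaining coordinates of the $x_j$ do not depend on $a_{k-1}$. We repeat the argument until the product equals $1$.

**(c) Size.** Let $g_0\sim N(0,1)$. Hölder's inequality gives

$$|Z_n(a)|\le\mathbb E\left(1+\frac{h(a)+D|g_0|}\lambda\right)^n.$$

Since $\mathbb Ee^{4D|g_0|}\le2e^{8D^2}$, this implies

$$|Z_n(a)|\le2e^{4h(a)+8D^2}\qquad(n\le4\lambda).\tag{10}$$

Multiplying the Hölder bound by $4^np_n$ and summing over $n$ also gives

$$4^np_n|Z_n(a)|\le2e^{3\lambda+4h(a)+8D^2}\qquad(\text{all }n).\tag{11}$$

**(d) Positivity.** Gaussian integration by parts gives, for $j\notin A$,

$$Z_{A\cup\{j\}}=(1+\langle x_j,a\rangle)Z_A-\sum_{l\in A}\langle x_j,x_l\rangle Z_{A\setminus\{l\}}.$$

Suppose that $h(a)+6D^2\le\lambda/3$. We claim that $Z_{A\cup\{j\}}\ge\frac23Z_A>0$ whenever $|A|<4\lambda$.

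We use induction on $|A|$, starting from $Z_\emptyset=1$. The hypothesis gives $0<Z_{A\setminus\{l\}}\le\frac32Z_A$, so

$$\frac{Z_{A\cup\{j\}}}{Z_A}\ge1-\frac{h(a)}\lambda-4\lambda\cdot\frac{D^2}{\lambda^2}\cdot\frac32\ge\frac23.$$

In particular, $Z_n(a)\ge(2/3)^{4\lambda}$ for $n\le4\lambda$.

*Step 2: a nonnegative estimate on each shell.* For $l\ge0$, set

$$r_l=5\bar w+21D^2+l,\qquad S_0=\{h\le r_0\},\qquad S_l=\{r_{l-1}<h\le r_l\}\quad(l\ge1).$$

For the shell $S_l$ use $\lambda=\lceil7r_l\rceil$. Let $\bar p=\sum_{n\le4\lambda}p_n$, which is at least $3/4$ by Markov's inequality.

Draw $N$ from the Poisson law conditioned on $N\le4\lambda$. Independently, draw $I\ge1$ with $\Pr(I=i)=2^{-i}$. Then draw one batch of $4\lambda+I$ examples and define

$$\hat Z_l=\bar p\,Z_N+2^Ip_{4\lambda+I}\,Z_{4\lambda+I}.$$

By (a), $\varphi\,\mathbb E\hat Z_l=\pi_P$.

On $S_l$ we have $4h+8D^2\le0.63\lambda$. By (11), the second term of $\hat Z_l$ has absolute value at most

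$$\exp\big((3.63-4\log4)\lambda\big)\le e^{-1.9\lambda}.$$

Property (d) applies on $S_l$, so the first term is at least $\frac34(2/3)^{4\lambda}\ge e^{-1.9\lambda}$. Hence $\hat Z_l\ge0$ on $S_l$ for every batch.

Next we bound its mass. Gaussian concentration for the $D$-Lipschitz function $h$ gives $\mathbb Ee^{5h(\zeta)}\le e^{5\bar w+25D^2/2}$. Together with (10), this shows that for every $r$,

$$\int_{\{h>r\}}\varphi|Z_N|\le2e^{8D^2-r}\,\mathbb Ee^{5h(\zeta)}\le2e^{r_0-r}.$$

Thus $\int_{S_l}\varphi Z_N\le2e^{1-l}$ for $l\ge1$. By (b), $\int_{S_0}\varphi Z_N\le3$. Adding the second term of $\hat Z_l$, we obtain for every batch

$$\int_{S_l}\varphi\hat Z_l\le7e^{-l}.\tag{12}$$

*Step 3: the sampler.* Choose $l$ with probability $(1-e^{-1})e^{-l}$ and construct $\hat Z_l$. By (12), the function

$$\tfrac17\,e^l\,\varphi\,\hat Z_l\,\mathbf 1_{S_l}$$

is a sub-probability density. Output a point according to it. With the remaining probability, start again.

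Averaging over $l$ and the batch, one attempt has output sub-density $(1-e^{-1})\pi_P/7$. The final output therefore has law $\pi_P$, and the expected number of attempts is less than $12$. One attempt uses $O(r_0)=O(D^2+w(K))$ examples in expectation. Wald's identity proves part 1.

*Step 4: the lower bounds.* For the system in part 2, $\pi_P$ is the Gaussian law with the mean of $P$ and identity covariance. Let $N$ now denote the number of examples drawn by an exact sampler. We may assume that $N$ has finite expectation under the distributions below.

Choose $v,v'\in K$ with $\|v-v'\|\ge D/2$. Let $P$ and $P'$ be supported on these two points and give mass $1/2$ and $3/4$ to $v$, respectively. Data processing and Wald's identity give

$$\frac{\|v-v'\|^2}{32}=\mathrm{KL}(\pi_P\|\pi_{P'})\le\mathbb E_PN\cdot\mathrm{KL}(P\|P').$$

Since $\mathrm{KL}(P\|P')$ is an absolute constant, $\mathbb E_PN=\Omega(D^2)$.

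Now take $P=\delta_0$, so that the output $a$ is a standard Gaussian vector. For $v\in K$, let $P'=(\delta_0+\delta_v)/2$. Under $P'$, the first $n$ examples all equal $0$ with probability at least $2^{-n}$. So for every Borel set $S$,

$$\pi_{P'}(S)\ge\mathbb E_P\big[2^{-N}\mathbf 1_{\{a\in S\}}\big].$$

Compare densities and apply Jensen's inequality. For almost every $a$,

$$e^{\langle a,v\rangle/2}\ge\frac{\varphi(a-v/2)}{\varphi(a)}\ge\mathbb E_P[2^{-N}\mid a]\ge2^{-\mathbb E_P[N\mid a]}.$$

Thus $\mathbb E_P[N\mid a]\ge\langle-a,v\rangle/(2\log2)$. Take the supremum over a countable dense subset of $K$ and integrate over $a$. This gives $\mathbb E_PN\ge w(K)/(2\log2)$.

The larger of the two lower bounds is at least an absolute constant times $D^2+w(K)$, which proves part 2. ∎
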